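# A Short Analysis of OOM-UCB for Undercomplete POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Kakade, Krishnamurthy and Liu proved that their algorithm, *OOM-UCB*, finds an $\varepsilon$-optimal policy in an undercomplete POMDP from $\tilde{\mathcal O}(1/\varepsilon^2)$ samples, with polynomial dependence on the other parameters. We give a short proof of this theorem for the same algorithm, assumption and confidence widths. The proof follows a single random vector, the one-step residual of a candidate model. The error in the model's value telescopes into these residuals, and the algorithm tests sums of the same residuals. We need no products of operators, belief states, likelihood bounds or eluder dimension. The bound on the number of iterations also improves, from $\tilde{\mathcal O}(H^4S^6A^4O^3\alpha^{-8}\varepsilon^{-2})$ to $\tilde{\mathcal O}(H^4S^3O^3\alpha^{-6}\varepsilon^{-2})$.

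## 1 Introduction

When the state of a system is visible, optimistic exploration has a familiar analysis. The error in a model's value is a sum of local errors at the visited states. Each local error shrinks as its state is visited, and a harmonic sum bounds the total.

Partial observability seems to obstruct this argument, because policies depend on whole histories and visits to states cannot be counted. Jin, Kakade, Krishnamurthy and Liu [5] nevertheless proved that optimism is sample-efficient in *undercomplete* Partially Observable Markov Decision Processes (POMDPs) with well-conditioned emissions. Their proof controls the distribution of entire trajectories by propagating errors through products of matrices. This suggests a question:

> *Can their theorem be proved as directly as its fully observable counterpart?*

**Our contributions.** We prove the theorem with two short lemmas and a harmonic sum. The only outside result we use is the Azuma–Hoeffding inequality for vectors.

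- Lemma 3 bounds the error in value by mean residuals, using one pathwise identity. It replaces the product formula for trajectory probabilities, the reduction to total variation, and the four lemmas on belief vectors in [5].
- Lemma 4 bounds the mean residuals. One inequality shows both that the true model passes the algorithm's tests and that every model passing them is accurate. We never compute a moment tensor or compare an estimated operator with the true one.

The shorter route reduces the regret bound of [5] by a factor of $S^{3/2}A^2/\alpha$ and keeps the same logarithmic factors. Separately, we show that OOM-UCB cannot avoid a logarithmic factor in $1/\varepsilon$.

### 1.1 Related work

The algorithm is due to [5] and builds on observable operators [4] and spectral learning [3]. We keep two ideas from its original analysis. One is to invert the emission matrix of the preceding step in order to separate latent states. The other is to finish with a logarithmic potential.

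The work closest to our proof is that of Cai, Yang and Wang [1]. They analyze a different algorithm, OP-TENET, which uses minimax estimation and linear function approximation. Our equation (6) is the tabular form of their finite-memory Bellman recursion. The idea of telescoping it into errors indexed by latent states is also theirs. They define their value functions by that recursion, and then prove through an equivalence of Bellman operators that these functions represent expected rewards.

We start instead from the classical value vectors of Smallwood and Sondik [10] and lift them to observations. Correctness and boundedness then hold by construction, and the recursion takes one line. The lifted vectors are the value link functions of Uehara et al. [11], which are modeled on bridge functions in causal inference. Lemma 3 is a simulation lemma in the sense of Kearns and Singh [6]. We claim none of these devices as new. Our contribution is to match them directly to the test statistic of OOM-UCB, so that no further estimation theory is needed.

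Likelihood-based algorithms [2, 7, 8, 12] handle larger classes of models, and Chen, Bai and Mei [2] obtain better rates than ours. These analyses combine a likelihood bound over the model class, an error decomposition for operator products, and an eluder-type inequality. They do not apply to OOM-UCB, and we use none of these three tools.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ denotes a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The spectral norm is $\|\cdot\|_{\rm op}$, the Moore–Penrose inverse is marked by $\dagger$, and logarithms are natural.

### 2.1 Partially observable Markov decision processes

There are $S$ hidden states, $A$ actions and $O$ observations. The horizon is $H\ge2$, since all policies are optimal when $H=1$. A *model* $\theta=(\mathbb T,\mathbb O,\mu_1)$ consists of column-stochastic matrices $\mathbb T_h(a)\in\mathbb R^{S\times S}$ and $\mathbb O_h\in\mathbb R^{O\times S}$, and an initial distribution $\mu_1$. An episode evolves by
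$$s_1\sim\mu_1,\qquad o_h\sim\mathbb O_h(\cdot\,|\,s_h),\qquad s_{h+1}\sim\mathbb T_h(\cdot\,|\,s_h,a_h).$$
Its total reward is $\sum_{h=1}^H r_h(o_h)$, for known functions $r_h$ with values in $[0,1]$.

As in [5], policies are deterministic and may depend on the whole history. Past actions are then functions of past observations, so we write $a_h=\pi(o_1\cdots o_h)$. Let $V^\pi(\theta)$ be the expected total reward of $\pi$ in $\theta$. For the true model $\theta^\star$, put $V^\pi=V^\pi(\theta^\star)$ and $V^\star=\max_\pi V^\pi$. A policy is *$\varepsilon$-optimal* if $V^\pi\ge V^\star-\varepsilon$. The symbols $\mathbb P^\pi$ and $\mathbb E^\pi$ always refer to running $\pi$ in $\theta^\star$.

We also adopt the dummy step $0$ of [5]. It has a single state $s_0$, which emits a fixed observation $o_0$ and moves to $s_1\sim\mu_1$ under every action. Thus $\mathbb O_0$ is a single unit column, and the action $\pi(\emptyset)$ is arbitrary.

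### 2.2 The observable operators

To a model $\theta$ we attach
$$\mathbf B_h(a,o;\theta)=\mathbb O_{h+1}\mathbb T_h(a)\,\mathrm{diag}(\mathbb O_h(o\,|\,\cdot))\,\mathbb O_h^\dagger,\qquad \mathbf b_0(\theta)=\mathbb O_1\mu_1 ,$$
where $h\in[H-1]$ and $\mathbb O_h(o\,|\,\cdot)$ is row $o$ of $\mathbb O_h$.

## 3 Main Results

### 3.1 Assumptions

Fix $\alpha>0$. Call a model *admissible* if $\sigma_{\min}(\mathbb O_h)\ge\alpha$ for all $h\in[H]$.

**Assumption 1.** $S\le O$, and $\theta^\star$ is admissible.

Probability vectors have norm at most $1$, so $\alpha\le1$ and $\kappa:=\sqrt S/\alpha\ge1$. Every admissible model satisfies
$$\mathbb O_h^\dagger\mathbb O_h=\mathbf I,\qquad \|\mathbb O_h^\dagger\|_{\rm op}\le1/\alpha,\qquad \|\mathbf B_h(a,o;\theta)\|_{\rm op}\le\kappa. \tag{1}$$
The last bound holds because the matrix to the left of $\mathbb O_h^\dagger$ in $\mathbf B_h$ has $S$ columns, each of norm at most $1$.

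### 3.2 Algorithm

Given a number of iterations $K$ and a constant $c_1$, the confidence widths of [5] are
$$\beta_k=c_1\sqrt{k\iota},\qquad \gamma_k=\kappa\beta_k,\qquad\text{where }\iota=\log(KAOH).$$

**Algorithm 1 (OOM-UCB [5]).** Start with zero count arrays $\mathbf n\in\mathbb R^O$ and $\mathbf N_h(a,\tilde a),\mathbf M_h(o,a,\tilde a)\in\mathbb R^{O\times O}$. Let $\Theta_1$ be the set of admissible models. For $k=1,\dots,K$:

1. Choose $(\pi_k,\theta_k)$ to maximize $V^\pi(\theta)$ over all policies $\pi$ and all $\theta\in\Theta_k$. If $\Theta_k$ is empty, choose any policy.
2. Draw a fresh initial observation $o_1$ and add $\mathbf e_{o_1}$ to $\mathbf n$.
3. For each $h\in[H-1]$ and each pair of actions $(a,\tilde a)$, run a fresh episode that follows $\pi_k$ through step $h-2$ and then plays $a_{h-1}=\tilde a$ and $a_h=a$. Add $\mathbf e_{o_h}\mathbf e_{o_{h-1}}^\top$ to $\mathbf N_h(a,\tilde a)$, and add $\mathbf e_{o_{h+1}}\mathbf e_{o_{h-1}}^\top$ to $\mathbf M_h(o_h,a,\tilde a)$.
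4. Let $\Theta_{k+1}$ be the set of admissible $\theta$ that pass the following tests for all $(h,o,a,\tilde a)$:
$$\|k\,\mathbf b_0(\theta)-\mathbf n\|\le\beta_k,\qquad \|\mathbf B_h(a,o;\theta)\,\mathbf N_h(a,\tilde a)-\mathbf M_h(o,a,\tilde a)\|\le\gamma_k. \tag{2}$$

Output $\pi_k$ for a uniformly random $k\in[K]$.

### 3.3 Theoretical guarantees

**Theorem 1.** *Let Assumption 1 hold, and take $c_1\ge8$ and $K\ge3$. With probability at least $1-4/K^3$,*
$$\sum_{k=1}^K(V^\star-V^{\pi_k})\le \frac{6c_1H^2(SO)^{3/2}}{\alpha^3}\sqrt{K\iota}\,\log(1+K). \tag{3}$$
*Consequently, for every $\varepsilon\in(0,H]$, the output of Algorithm 1 is $\varepsilon$-optimal with probability at least $2/3$ whenever*
$$K\ge K_{\max}:=8L\log^3(LAOH),\qquad\text{where } L=\frac{(36c_1)^2H^4S^3O^3}{\alpha^6\varepsilon^2}.$$

Each iteration uses at most $HA^2$ episodes, so Theorem 1 gives the main theorem of [5]. The counterpart of (3) proved there is
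$$\mathcal O\big(H^2S^3A^2O^{3/2}\alpha^{-4}\sqrt{K\iota}\,\log K\big),$$
and (3) is at least as strong in every parameter.

The theorem in [5] is printed with $K_{\max}=\mathrm{poly}(H,S,A,O,\alpha^{-1})/\varepsilon^2$. This omits logarithmic factors that are present in that paper's abstract and proof. Solving its regret bound for $K$ gives a cubed logarithm, as here, although its last display shows only one power. The next result shows that the statement must be read with logarithms suppressed.

**Proposition 2.** *Fix any $c_1>0$. There are POMDPs indexed by $\varepsilon$, with $H=A=2$, $S=O=3$ and $\alpha=1$, that satisfy Assumption 1 and have the following property. If $\varepsilon^{-2}\le K=o(\varepsilon^{-2}\log(1/\varepsilon))$, then the probability that Algorithm 1 outputs an $\varepsilon$-optimal policy tends to $0$ as $\varepsilon\to0$.*

Proposition 2 is proved in Appendix A and plays no role in the proof of Theorem 1.

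## 4 Analysis

This section contains the whole proof of Theorem 1. For an admissible model $\theta$ and $h\in[H-1]$, define the *residual*
$$\mathbf z_h(a,o)=\mathbf B_h(a,o;\theta)\,\mathbf e_{o_h}-\mathbf 1\{o_h=o\}\,\mathbf e_{o_{h+1}}.$$
Let $\boldsymbol\rho_h(s,\tilde a,a,o)$ be its mean when the true environment starts from $s_{h-1}=s$ and the actions $a_{h-1}=\tilde a$ and $a_h=a$ are played. The local errors of $\theta$ are
$$\mathrm{err}_0(\theta)=\|\mathbf b_0(\theta)-\mathbf b_0(\theta^\star)\|,\qquad \mathrm{err}_h(s;\theta)=\max_{\tilde a,a,o}\|\boldsymbol\rho_h(s,\tilde a,a,o)\|.$$

### 4.1 Bounding error in value by residuals

**Lemma 3.** *Let $G=H\sqrt O/\alpha$. For every policy $\pi$ and every admissible $\theta$,*
$$V^\pi(\theta)-V^\pi\le G\Big(\mathrm{err}_0(\theta)+O\sum_{h=1}^{H-1}\mathbb E^\pi\big[\mathrm{err}_h(s_{h-1};\theta)\big]\Big). \tag{4}$$

*Proof.* Write $\theta=(\hat{\mathbb T},\hat{\mathbb O},\hat\mu_1)$. For a history $\tau=o_1\cdots o_{h-1}$, define $\mathbf v(\tau)\in[0,H]^S$ as follows. Its entry $s$ is the expected total reward, including the rewards in $\tau$, when $\pi$ is continued in the model $\theta$ from history $\tau$ and state $s_h=s$.

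For $h<H$, put $\mathbf g(\tau)^\top=\mathbf v(\tau)^\top\hat{\mathbb O}_h^\dagger$. For $h=H$, let entry $o$ of $\mathbf g(\tau)$ be the total reward of the sequence $\tau o$. In both cases, by (1), $S\le O$ and $\alpha\le 1$,
$$\mathbf g(\tau)^\top\hat{\mathbb O}_h=\mathbf v(\tau)^\top,\qquad \|\mathbf g(\tau)\|\le G. \tag{5}$$
For $h<H$, conditioning on $(o_h,s_{h+1})$ in the model gives
$$\mathbf v(\tau)^\top=\sum_o\mathbf v(\tau o)^\top\,\hat{\mathbb T}_h(\pi(\tau o))\,\mathrm{diag}(\hat{\mathbb O}_h(o\,|\,\cdot)).$$
Substitute (5) for $\mathbf v(\tau o)$ and multiply on the right by $\hat{\mathbb O}_h^\dagger$:
$$\mathbf g(\tau)^\top=\sum_o\mathbf g(\tau o)^\top\,\mathbf B_h(\pi(\tau o),o;\theta). \tag{6}$$

Now run $\pi$ in the true environment, and let $Y_h=\mathbf g(o_1\cdots o_{h-1})^\top\mathbf e_{o_h}$. Then $Y_H$ is the total reward and $\mathbb E^\pi Y_1=\mathbf g(\emptyset)^\top\mathbf b_0(\theta^\star)$. Also $V^\pi(\theta)=\mathbf v(\emptyset)^\top\hat\mu_1=\mathbf g(\emptyset)^\top\mathbf b_0(\theta)$. Hence
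$$V^\pi(\theta)-V^\pi=\mathbf g(\emptyset)^\top\big(\mathbf b_0(\theta)-\mathbf b_0(\theta^\star)\big)+\sum_{h=1}^{H-1}\mathbb E^\pi[Y_h-Y_{h+1}].$$
By (6), with $\tau=o_1\cdots o_{h-1}$, each difference is a combination of residuals:
$$Y_h-Y_{h+1}=\sum_o\mathbf g(\tau o)^\top\,\mathbf z_h(\pi(\tau o),o).$$
The residual $\mathbf z_h(\pi(\tau o),o)$ involves $o_{h+1}$ only when $o_h=o$, and in that case the action played is $\pi(\tau o)$. Its conditional mean given $(\tau,s_{h-1})$ is therefore $\boldsymbol\rho_h(s_{h-1},\pi(\tau),\pi(\tau o),o)$. Taking this conditional mean and applying Cauchy–Schwarz with (5) gives (4). ∎

### 4.2 Bounding residuals by the tests of OOM-UCB

We use the Azuma–Hoeffding inequality in the form given by Pinelis [9, Theorem 3.5]. If $D_1,\dots,D_k$ are martingale differences in a Euclidean space and $\|D_t\|\le b$, then for all $x\ge0$,
$$\mathbb P\big(\|D_1+\dots+D_k\|\ge x\big)\le2\exp\big(-x^2/(2kb^2)\big). \tag{7}$$

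Let $m_k(h,s)=\sum_{t=1}^k\mathbb P^{\pi_t}(s_{h-1}=s)$, with $m_0=0$.

**Lemma 4.** *With probability at least $1-4/K^3$, the following holds for all $0\le k<K$. The set $\Theta_{k+1}$ contains $\theta^\star$, and every $\theta\in\Theta_{k+1}$ satisfies, for all $h\in[H-1]$ and all $s$,*
$$\mathrm{err}_0(\theta)\le\frac{3\gamma_K/\alpha}{1+k},\qquad \mathrm{err}_h(s;\theta)\le\frac{3\gamma_K/\alpha}{1+m_k(h,s)}.$$

*Proof.* For a count array $\mathbf X$ after $k$ iterations, let $\bar{\mathbf X}$ be the sum of the conditional means of its increments, each given the earlier iterations. An increment and its conditional mean are entrywise nonnegative with norm at most $1$, so they differ by at most $\sqrt2$ in norm. There are at most $2HA^2O$ arrays. By (7) and a union bound,
$$\|\mathbf X-\bar{\mathbf X}\|\le\beta_k/2\quad\text{for all arrays and all }0\le k<K,$$
except with probability at most $4KHA^2O\,e^{-c_1^2\iota/16}\le4/K^3$. We work on this event. The case $k=0$ needs no separate treatment, since (2) then reads $0\le0$.

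Fix an admissible $\theta$ and a tuple $(h,o,a,\tilde a)$, and drop these indices. Each iteration adds $\mathbf z\,\mathbf e_{o_{h-1}}^\top$ to the test statistic $\mathbf B\mathbf N-\mathbf M$. The two actions are fixed, so $\mathbf z$ and $o_{h-1}$ are independent given $s_{h-1}$. Writing $\mathbb O,\mathbb T$ for the true matrices, we obtain
$$\mathbf B\bar{\mathbf N}-\bar{\mathbf M}=\mathbf R\,\mathbb O_{h-1}^\top,\qquad\text{where column $s$ of $\mathbf R$ is } m_k(h,s)\,\boldsymbol\rho(s).$$
By (1), it follows that
$$\big\|(\mathbf B\mathbf N-\mathbf M)-\mathbf R\,\mathbb O_{h-1}^\top\big\|\le(\kappa+1)\beta_k/2\le\gamma_k. \tag{8}$$

First take $\theta=\theta^\star$. Given $s_h$, both terms of $\mathbf z$ have mean $\mathbb O_{h+1}\mathbb T_h(a)\,\mathrm{diag}(\mathbb O_h(o\,|\,\cdot))\,\mathbf e_{s_h}$, so $\mathbf R=0$. Also $\bar{\mathbf n}=k\,\mathbf b_0(\theta^\star)$. Together with (8), this shows that $\theta^\star$ passes both tests in (2).

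Next take any $\theta\in\Theta_{k+1}$. By (2), (8) and $\sigma_{\min}(\mathbb O_{h-1})\ge\alpha$,
$$m_k(h,s)\,\|\boldsymbol\rho(s)\|\le\|\mathbf R\|\le\frac{\|\mathbf R\,\mathbb O_{h-1}^\top\|}{\alpha}\le\frac{2\gamma_K}{\alpha}.$$
The first test gives $k\,\mathrm{err}_0(\theta)\le3\beta_k/2\le2\gamma_K/\alpha$. Finally, $\|\boldsymbol\rho(s)\|$ and $\mathrm{err}_0(\theta)$ are always at most $\kappa+1\le\gamma_K/\alpha$. Adding this bound to each of the previous two proves the lemma. ∎

### 4.3 Proof of Theorem 1

Work on the event of Lemma 4. Since $\theta^\star\in\Theta_k$, we have $V^\star\le V^{\pi_k}(\theta_k)$. Lemmas 3 and 4 then give
$$V^\star-V^{\pi_k}\le\frac{3G\gamma_K}{\alpha}\bigg(\frac1k+O\sum_{h=1}^{H-1}\sum_s\frac{m_k(h,s)-m_{k-1}(h,s)}{1+m_{k-1}(h,s)}\bigg).$$
For any sequence with $m_0=0$ and increments in $[0,1]$, the inequality $x\le2\log(1+x)$ on $[0,1]$ yields
$$\sum_{k=1}^K\frac{m_k-m_{k-1}}{1+m_{k-1}}\le2\sum_{k=1}^K\log\frac{1+m_k}{1+m_{k-1}}\le2\log(1+K).$$
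The choice $m_k=k$ covers the term $1/k$. The regret is therefore at most $(3G\gamma_K/\alpha)\cdot HSO\cdot2\log(1+K)$, which is (3).

It remains to solve for $K$. Since $\varepsilon\le H$, we have $y:=\log(LAOH)\ge\log(288^2)>11$. At $K=K_{\max}$ this gives $\iota=y+\log(8y^3)\le2y$, and hence $K\ge L\iota^3$. The same inequality holds for all larger $K$, because $K/\iota^3$ is increasing once $\iota>3$.

Since $\log(1+K)\le\iota$, the right side of (3) is at most $(\varepsilon/6)\sqrt{LK\iota^3}\le K\varepsilon/6$. So at most $K/6$ of the policies $\pi_k$ fail to be $\varepsilon$-optimal. The output therefore fails with probability at most $1/6+4/K^3\le1/3$. ∎

## 5 Conclusion

The guarantee for OOM-UCB follows from the same three steps as in a fully observable problem: a simulation lemma, a concentration bound and a harmonic sum. Partial observability adds two matrix inversions. The candidate's emission matrix is inverted to express values through observations, and the true emission matrix is inverted to assign errors to hidden states. We have not determined whether the cubed logarithm in Theorem 1 can be lowered to the single logarithm of Proposition 2.

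## Appendix A: Proof of the Hardness Result

*Proof of Proposition 2.* Let $\varepsilon<1/4$. The emission matrices are identities, the initial state is $1$, and the rewards are $r_1=0$ and $r_2=(0,\,1,\,\tfrac12+2\varepsilon)$. The *safe* action leads to state $3$. The *risky* action leads to the distribution $\mathbf u=(\tfrac12,\tfrac12,0)$. A policy that plays the risky action on $o_1=1$ loses $2\varepsilon$, so it is not $\varepsilon$-optimal.

**The confidence set.** Since $\alpha=1$, admissible emission matrices are permutation matrices. After relabeling states, which changes neither values nor operators, we may take them to be identities. A candidate model then consists of an initial distribution $\hat\mu_1$ and next-state distributions $\mathbf p(o,a)$, and $\mathbf B_1(a,o)=\mathbf p(o,a)\mathbf e_o^\top$.

Put $w=\gamma_k/k=c_1\sqrt{3\iota/k}$. The tests with $o\ne1$ are vacuous, and the others become
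$$\|\hat\mu_1-\mathbf e_1\|\le w/\sqrt3,\qquad \|\mathbf p(1,a)-\mathbf q(a,\tilde a)\|\le w .$$
Here $\mathbf q(a,\tilde a)$ is the empirical distribution of $k$ independent outcomes of action $a$.

**The optimistic choice.** Suppose that $14\varepsilon\le w\le1$, and that both empirical distributions for the risky action lie within $w/4$ of $\mathbf u$.

- For the risky action, $\mathbf p=(\frac{1-w}2,\frac{1+w}2,0)$ passes the tests, because $w/\sqrt2+w/4\le w$. Its expected reward is $\frac12+\frac w2$.
- For the safe action, any $\mathbf p$ that passes has $\sqrt2\,p_2\le\|\mathbf p-\mathbf e_3\|\le w$. Its expected reward is at most $\frac12+2\varepsilon+\frac{w}{2\sqrt2}$, which is less than $\frac12+\frac w2$.

The tests constrain each distribution separately, and they force $\hat\mu_1(1)>0$. Hence $\pi_{k+1}$ plays the risky action on $o_1=1$, however ties are broken.

**The probability of this choice.** For the risky action, $\mathbb E\|\mathbf q-\mathbf u\|^2=1/(2k)$. By Markov's inequality, the condition on the two empirical distributions fails with probability at most $16/(3c_1^2\iota)$, which tends to $0$.

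Moreover $\iota\ge2\log(1/\varepsilon)$. So, uniformly over $\sqrt K\le k<K$,
$$w\le c_1\sqrt{3\iota/\sqrt K}\to0,\qquad w/\varepsilon\ge c_1\sqrt{3\iota/(K\varepsilon^2)}\to\infty .$$
Thus $14\varepsilon\le w\le1$ holds for all these $k$ once $\varepsilon$ is small. The remaining iterations form a vanishing fraction of $[K]$, so the output plays the risky action with probability tending to $1$. ∎
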